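\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trans}{^{\top}}

\begin{document}

\title{A Critical Rank for Fitting the Spectrum\\ with the $(k,p)$-Support Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral $(k,p)$-support norm lets a regularizer be matched to the singular values of the matrix being learned. We ask when such matching improves on the trace norm, and we show that for Gaussian measurements the answer is governed by a critical ratio $\rho_c\approx 0.2405$ of rank to dimension. Below it, with probability exponentially close to one, no convex orthogonally invariant regularizer recovers the matrix from even one measurement fewer than the trace norm. This holds even if the regularizer is designed from the true singular values. The ratio is sharp. For a $d\times d$ matrix of rank $r$ with flat spectrum the $(r,\infty)$-support norm is optimal. It saves on average about $4(r-\rho_c d)^{7/2}d^{-3/2}$ measurements just above the critical rank, and of order $d^2$ further on. Below the critical rank we also treat noise, at a constant signal to noise ratio. In regression, the trace norm estimator already satisfies every convex spectral constraint which the true matrix satisfies. In denoising, no choice of $k\le r$, $p$ and radius has smaller error than the tuned trace norm.
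\end{abstract}

{\bfseries Keywords.} $(k,p)$-support norm, trace norm, majorization, statistical dimension, phase transitions.

\section{Introduction}
\label{sec:intro}

The standard convex regularizer for learning a low rank matrix is the trace norm. It takes no account of how the nonzero singular values are distributed, and one may hope to do better when something is known about them.

McDonald, Pontil and Stamos \cite{MPS16} introduced the \emph{spectral $(k,p)$-support norm} for this purpose. The parameter $k$ encodes the rank and $p$ the decay of the spectrum, with $p=\infty$ corresponding to a flat spectrum. In their matrix completion experiments the best $p$ grows as the spectrum flattens, and the largest gains over the trace norm occur for flat spectra.

In this paper we ask how much knowledge of the spectrum can be worth to a convex regularizer. We take the most favorable case, in which all the singular values are known exactly. There is then a best orthogonally invariant regularizer, and for a flat spectrum of rank $r$ it is precisely the $(r,\infty)$-support norm. For $r\ge2$ its descent cone is strictly smaller than that of the trace norm, which suggests a gain that grows gradually with the rank.

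With Gaussian measurements this is not what happens. Until the rank reaches about $24\%$ of the dimension, the two regularizers begin to succeed at the very same measurement, with high probability. The reason is a competition between two quantities. In units of the noise level, the trace norm lowers every singular value by a threshold $t_*$, whereas the noise can raise a singular value of the signal by at most $\sqrt{2r}$, the edge of a semicircle law. While $t_*>\sqrt{2r}$, the singular values of the estimate stay below the true ones, and further spectral constraints are inactive.

Our contributions are the following: i) we prove a nonasymptotic bound on the probability that any convex orthogonally invariant regularizer saves a measurement (Section \ref{sec:count}); ii) we compute the critical rank, show that the $(r,\infty)$-support norm gains above it, and determine the gain in the critical window (Section \ref{sec:critical}); iii) we give the exact cost of a finite $p$ in terms of the spectral decay (Section \ref{sec:p}); and iv) we prove exact, rather than asymptotic, comparisons for denoising and noisy regression (Section \ref{sec:noise}). The longer proofs are collected in the appendix. All our results concern Gaussian models. They do not cover the sampling of entries used in the experiments of \cite{MPS16}.

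{\bf Notation.}
Matrices are in $\R^{d\times m}$ with $d\le m$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\mu_i(\cdot)$ are in nonincreasing order. We write $\|\cdot\|_\op$, $\|\cdot\|_\F$ and $\|\cdot\|_\tr$ for the operator, Frobenius and trace norms, and $\|W\|_{[j]}=\sum_{i\le j}\sigma_i(W)$. The Euclidean projection on a closed convex set $K$ is $\Pi_K$, and $a_+=\max(a,0)$.

The unknown matrix $X$ has rank $r$, with $1\le r<d$, and nonzero singular values $x_1\ge\dots\ge x_r$. Its spectrum is \emph{flat} if $x_1=x_r$. We set $\alpha=\|X\|_\tr$. All our models are orthogonally invariant, so we take $X=\Sigma\oplus0$ with $\Sigma=\diag(x_1,\dots,x_r)$. We let $G$ be a standard Gaussian matrix with corresponding diagonal blocks $G_{11}\in\R^{r\times r}$ and $G_{22}\in\R^{(d-r)\times(m-r)}$, and $S=(G_{11}+G_{11}\trans)/2$. Finally, $g$ is a standard normal variable independent of $G$.

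\section{Background and Previous Work}
\label{sec:background}

The spectral $(k,p)$-support norm $\|\cdot\|_{(k,p)}$ is the atomic norm whose atoms are the matrices of rank at most $k$ and unit Schatten $p$-norm \cite{MPS16}. The case $p=2$ is due to \cite{AFS12,MPS14}, and $k=1$ or $p=1$ gives the trace norm. With $1/p+1/q=1$, it is shown in \cite{MPS16} that the dual norm is the $\ell_q$-norm of the $k$ largest singular values, and that
\begin{equation}
\|W\|_{(k,\infty)}=\max\{\|W\|_\op,\ \|W\|_\tr/k\}.
\label{eq:kinf}
\end{equation}

Convex recovery from Gaussian measurements is governed by the \emph{statistical dimension} of the descent cone \cite{CRPW12,ALMT14}. For a convex cone $C$ with polar $C^\circ$ this is
\[
\delta(C)=\E\|\Pi_{\overline C}(G)\|_\F^2=\E\,\mathrm{dist}^2(G,C^\circ).
\]
Its asymptotic value for the trace norm is known \cite{OH10,DGM13,ALMT14}. Upper bounds for the spectral $k$-support norm appear in \cite{GBG15,CB16}, and \cite{ROV14} compare the vector norms with $p=1,2,\infty$ up to constants.

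There is earlier evidence on both sides of our question. An orthogonal matrix is recovered by the operator norm from about $3d^2/4$ measurements \cite{CRPW12}, whereas the trace norm needs $d^2$. Grussler and Giselsson \cite{GG18} give small completion problems which the norms with $p=2$ or $p=\infty$ solve and the trace norm does not. For sparse vectors with entries of known magnitude, a box constraint improves the phase transition \cite{KKLP17}.

On the other side, Traonmilin, Gribonval and Vaiter \cite{TGV21} prove that the trace norm is the best convex regularizer for criteria based on restricted isometry guarantees. This is the closest result in spirit to ours. It concerns the simultaneous recovery of all matrices of a given rank, so it does not address regularizers adapted to one spectrum. Lower bounds for combinations of norms are given in \cite{KSJ19}, and asymptotic lower bounds for symmetric convex penalties on vectors in \cite{CM22}. We compare regularizers at a single matrix and on a single draw of the measurements. To our knowledge neither the exact coincidence nor the critical rank has been observed before.

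We use the following standard facts \cite{DS01}. A $1$-Lipschitz function of a Gaussian matrix exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/2}$. The expected extreme singular values of $G$ lie in $[\sqrt m-\sqrt d,\sqrt m+\sqrt d]$. The largest eigenvalue of a $b\times b$ principal submatrix of $S$ has mean at most $\sqrt{2b}$.

\section{The Best Spectral Regularizer}
\label{sec:best}

Let $A_n:\R^{d\times m}\to\R^n$ consist of the first $n$ terms of a sequence of independent standard Gaussian linear functionals.

\begin{definition}
A \emph{spectral regularizer} is a convex function $R:\R^{d\times m}\to\R\cup\{+\infty\}$, finite at $X$, such that $R(UWV)=R(W)$ for all orthogonal $U,V$. We let $N_R$ be the least $n$ for which $X$ is the unique minimizer of $R$ on $\{W:A_nW=A_nX\}$. For the trace and $(k,p)$-support norms we write $N_\tr$ and $N_{(k,p)}$.
\end{definition}

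Consider the trace norm ball through $X$ and the convex hull of the orbit of $X$,
\[
\B=\{W:\|W\|_\tr\le\alpha\},\qquad \Orb=\mathrm{co}\{UXV: U,V\text{ orthogonal}\}.
\]
The set $\Orb$ consists of the matrices whose singular values are weakly majorized by those of $X$ \cite{MO79}, that is
\begin{equation}
\Orb=\{W\in\B:\ \|W\|_{[\ell]}\le\|X\|_{[\ell]}\text{ for }1\le\ell\le r\}.
\label{eq:orb}
\end{equation}

For a convex cone $C$, let $N(C)$ be the least $n$ such that $\ker A_n\cap C=\{0\}$. Then $N_\tr=N(\cone(\B-X))$. Every spectral regularizer satisfies $R\le R(X)$ on $\Orb$, hence
\[
N_R\ge N_\opt:=N(\cone(\Orb-X)).
\]
This inequality is deterministic, so $R$ may depend on $X$ and on the measurements. Equality holds for the norm with unit ball $\Orb$. When the spectrum is flat, \eqref{eq:kinf} and \eqref{eq:orb} show that this norm is a multiple of $\|\cdot\|_{(r,\infty)}$, and so $N_\opt=N_{(r,\infty)}$.

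The statistical dimension is normally used to locate $N(C)$ up to fluctuations of order $\sqrt{dm}$, which is too coarse for us. We use instead a summed form of the conic Crofton formula.

\begin{lemma}
\label{lem:crofton}
If $C$ is a convex cone which is not a subspace, then $\E N(C)=\delta(C)+\frac12$. Consequently, for two such cones $C'\subseteq C$,
\[
\P\{N(C')\ne N(C)\}\le\E[N(C)-N(C')]=\delta(C)-\delta(C').
\]
\end{lemma}

\begin{proof}
Let $v_j$ be the conic intrinsic volumes of $\overline C$, so that $\delta(C)=\sum_j jv_j$ \cite{ALMT14}. The Crofton formula states that $\P\{N(C)>n\}=2(v_{n+1}+v_{n+3}+\cdots)$ for $n\ge0$, whether or not $C$ is closed \cite[Eq.~(20), Prop.~5.5]{GKZ19}. For $n=0$ it gives $\sum_{j\text{ odd}}v_j=\frac12$. Summing over $n$ we get $\E N(C)=\sum_j2\lceil j/2\rceil v_j=\delta(C)+\frac12$. The last claim holds since $N(C)-N(C')$ is a nonnegative integer.
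\end{proof}

It therefore suffices to compare the projections on $\B$ and $\Orb$ of a noisy copy of $X$. The amount of shrinkage is controlled by
\begin{equation}
T_j=\frac{\tr\,G_{11}+\|G_{22}\|_{[j]}}{r+j},\qquad T=\max_{0\le j\le d-r}T_j,\qquad t_*=\max_{0\le j\le d-r}\E T_j .
\label{eq:T}
\end{equation}
Note that $T\le\|G\|_\op$ and that $t_*$ depends only on $d$, $m$ and $r$. We fix an index $j_*$ with $\E T_{j_*}=t_*$.

\begin{lemma}
\label{lem:pert}
Let $\tau>0$, let $Y=X+\tau G$ have singular value decomposition $\sum_{i\le d}y_iu_iv_i\trans$, and let $h_i=\tau u_i\trans Gv_i$.

(a) We have $\sum_i(y_i-\tau T)_+\ge\alpha$, and $\sigma_i(\Pi_\B Y)\le(y_i-\tau T)_+$ for all $i$.

(b) Suppose that $x_r\ge3\tau\|G\|_\op$ and let $\zeta=\tau\|G\|_\op/(x_r-2\tau\|G\|_\op)$. Then for $i\le r$,
\[
y_i\le\mu_i(\Sigma+\tau S)+\zeta\tau\|G\|_\op,\qquad h_i\le\tau\mu_1(S)_++3\zeta\tau\|G\|_\op .
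\]
\end{lemma}

\section{Counting the Measurements}
\label{sec:count}

We can now bound the number of measurements which a spectral regularizer can save.

\begin{theorem}
\label{thm:main}
Partition $\{1,\dots,r\}$ into $J$ blocks of size at most $b$, so that indices of equal singular values lie in the same block. If $t_*\ge\sqrt{2b}$, then
\begin{align*}
\P\{N_R<N_\tr\text{ for some spectral regularizer }R\}&\le\E[N_\tr-N_\opt]\\
&\le J\,dm\,\exp\Big(-\tfrac12\big(t_*-\sqrt{2b}\big)^2\Big).
\end{align*}
The choice $J=1$, $b=r$ is allowed for every spectrum.
\end{theorem}

\begin{proof}
For a block $I$, let $S_I$ be the corresponding principal submatrix of $S$. We have
\[
\mu_1(S_I)-T_{j_*}=\max_v\min_P\Big\langle G,\ (vv\trans\oplus0)-\frac{I_r\oplus P}{r+j_*}\Big\rangle,
\]
where $v$ ranges over unit vectors supported on $I$ and $P$ over partial isometries of rank $j_*$. The matrix paired with $G$ has squared Frobenius norm $1-1/(r+j_*)$. Hence the left hand side is $1$-Lipschitz in $G$, and its mean is at most $\sqrt{2b}-t_*$. Setting $\mu=\max_I\mu_1(S_I)$, we obtain
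\begin{equation}
\P\{\mu\ge T\}\le J\exp\big(-(t_*-\sqrt{2b})^2/2\big).
\label{eq:bad}
\end{equation}

Fix $G$ with $\mu<T$ and let $\tau\downarrow0$. The first order perturbations of the eigenvalues of $\Sigma$ are the eigenvalues of the compressions of $S$ to its eigenspaces, so $\mu_i(\Sigma+\tau S)\le x_i+\tau\mu+o(\tau)$. By Lemma \ref{lem:pert}, for all small $\tau$ and all $i\le r$,
\[
\sigma_i(\Pi_\B(X+\tau G))\le\big(x_i-\tau(T-\mu)+o(\tau)\big)_+\le x_i .
\]
By \eqref{eq:orb} the projection lies in $\Orb$, and therefore it equals $\Pi_\Orb(X+\tau G)$.

For a closed convex set $K$ containing $X$, the quotient $(\Pi_K(X+\tau G)-X)/\tau$ converges to the projection of $G$ on the closure of $\cone(K-X)$ \cite{Za71}. Thus, when $\mu<T$, the matrix $G$ has the same projection on the two closed cones, and
\[
\delta(\cone(\B-X))-\delta(\cone(\Orb-X))\le\E\big[\|G\|_\F^2\mathbf 1_{\{\mu\ge T\}}\big]=dm\,\P\{\mu\ge T\}.
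\]
The equality holds because the event depends only on $G/\|G\|_\F$. Both cones contain $-X$ but not $X$, so neither is a subspace. Lemma \ref{lem:crofton} and \eqref{eq:bad} complete the proof.
\end{proof}

\subsection{The Critical Rank}
\label{sec:critical}

We next show that the condition $t_*>\sqrt{2r}$ marks a true transition. Let $\varrho(s)=\sqrt{4-s^2}/\pi$ be the quarter circle density on $[0,2]$, and for $a\in[0,2]$ let
\[
H(a)=\int_0^2(s-a)_+\varrho(s)\,ds=\frac{(8+a^2)\sqrt{4-a^2}}{6\pi}-\frac{2a}{\pi}\arccos\frac a2 .
\]
Let $a_c\approx0.7957$ be the unique root of $a^3=2H(a)$, and define
\begin{equation}
\rho_c=\frac{a_c^2}{2+a_c^2}\approx0.2405 .
\label{eq:rhoc}
\end{equation}

\begin{theorem}
\label{thm:critical}
Let $m=d\to\infty$ with $r/d\to\rho\in(0,1)$, let $X$ have a flat spectrum, and let $\Gamma=\E[N_\tr-N_{(r,\infty)}]$.

(a) If $\rho<\rho_c$, then $\Gamma\le e^{-cd}$ for some $c>0$ and all large $d$.

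(b) If $\rho=\rho_c$, then
\[
\Gamma=(\kappa+o(1))\,\frac{(r-\rho_cd)_+^{7/2}}{d^{3/2}}+o(1),
\]
where $\kappa\approx4.0$ is given by \eqref{eq:kappa}.

(c) If $\rho>\rho_c$, then $\Gamma/d^2$ converges to a positive limit, and $(N_\tr-N_{(r,\infty)})/d^2$ converges to the same limit in probability.
\end{theorem}

In particular, the expected saving reaches one measurement when $r-\rho_cd$ is of order $d^{3/7}$. The next result shows that $\rho_c$ is a safe bound for every aspect ratio.

\begin{proposition}
\label{prop:sub}
For every $\rho<\rho_c$ there is $\epsilon>0$ such that, for all large $d$, all $m\ge d$ and all $r\le\rho d$,
\begin{equation}
t_*-\sqrt{2r}\ge\epsilon\sqrt m .
\label{eq:sub}
\end{equation}
For every $\rho<1$ there is $c>0$ such that $t_*\ge c\sqrt d$ in the same range.
\end{proposition}

Together with Theorem \ref{thm:main}, the first claim shows that below the critical rank, whatever the spectrum, a measurement can be saved only with exponentially small probability. The second claim, with $b=1$, gives the same conclusion up to rank $\rho d$ for any $\rho<1$ when the singular values are distinct. In this range a gain therefore requires ties in the spectrum.

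\begin{remark}[Moderate dimensions]
The flat matrices in the experiments of \cite{MPS16} have $d=m=100$ and $r=5$. For these values the quarter circle approximation \eqref{eq:t0} gives $t_*\approx12.6$, while $\sqrt{2r}\approx3.2$. With this approximate value of $t_*$, the bound in Theorem \ref{thm:main} is about $10^{-15}$.
\end{remark}

\subsection{Finite Values of $p$}
\label{sec:p}

For finite $p$ the decay of the spectrum does matter, and it acts through a single number. For $k\le r$, let $\theta$ be the largest solution of $\sum_{i\le r}\min(1,x_i/\theta)=k$, and define
\[
\Lambda=\sum_{i=1}^r\max(1,x_i/\theta)^{2(p-1)} .
\]

\begin{proposition}
\label{prop:p}
If $1\le p<\infty$ and $k\le r$, then
\[
\E N_{(k,p)}=r(d+m-r)-\frac12+\E\min_{w\ge0}\Big\{(w-g)^2+\sum_i\Big(\sigma_i(G_{22})-\frac{w}{\sqrt\Lambda}\Big)_+^2\Big\}.
\]
This equals $\E N_\tr$ if $k\le\alpha/x_1$, and otherwise it is strictly increasing in $p$. If $1<p<\infty$ and $k>r$, then $N_{(k,p)}=dm$ almost surely.
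\end{proposition}

Hence no finite $p$ improves on the trace norm in expectation, at any rank. For the decay $x_i=e^{-ai}$ considered in \cite{MPS16} and $k=r$ we get $\Lambda=\sum_{j=0}^{r-1}e^{2a(p-1)j}$. The cost depends only on $a(p-1)$, so flatter spectra tolerate larger values of $p$.

\section{Noisy Observations}
\label{sec:noise}

In this section we assume \eqref{eq:sub}, and we require $x_r$ to exceed the noise level by a constant factor. The ratio $x_1/x_r$ is unrestricted.

\subsection{Denoising}

Given $Y=X+\tau G$, let $\widehat W_{k,p,\beta}$ be the projection of $Y$ on $\{W:\|W\|_{(k,p)}\le\beta\}$. In \cite{MPS16} the three parameters are selected by validation. The next result holds simultaneously for all of them, so it covers every selection rule with $k\le r$.

\begin{theorem}
\label{thm:denoise}
Assume \eqref{eq:sub} and $x_r\ge(120/\epsilon)\tau\sqrt m$. With probability at least $1-3e^{-\epsilon^2m/8}$,
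\[
\inf_{k\le r,\ p\in[1,\infty],\ \beta\ge0}\|\widehat W_{k,p,\beta}-X\|_\F=\min_{\beta\ge0}\|\widehat W_{1,1,\beta}-X\|_\F .
\]
\end{theorem}

Note that nonconvex shrinkage does improve on the trace norm, by shrinking large singular values less than small ones \cite{GD17}. The $(k,p)$-support norm can only shrink them more.

\subsection{Regression}

We now observe $A_nX+\nu z$, where $\nu>0$ and $z\in\R^n$ is an independent standard Gaussian vector. For a compact convex set $K$ we consider the least squares problem
\begin{equation}
v(K)=\min_{W\in K}\|A_n(W-X)-\nu z\|_2 .
\label{eq:ls}
\end{equation}

\begin{theorem}
\label{thm:regress}
For every $\epsilon>0$ there are $C,c>0$ with the following property. Assume \eqref{eq:sub} and
\[
(1+\epsilon)\E N_\tr\le n\le(1-\epsilon)dm,\qquad x_r\ge C\nu\sqrt{m/n}.
\]
With probability at least $1-Ce^{-cm}$, problem \eqref{eq:ls} with $K=\B$ has a unique solution $\widehat W$, and $\widehat W\in\Orb$. On this event:

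(a) $R(\widehat W)\le R(X)$ for every spectral regularizer $R$;

(b) for every $k\le\alpha/x_1$ and $p\in[1,\infty]$, the matrix $\widehat W$ is also the unique solution for $K=\{W:\|W\|_{(k,p)}\le\|X\|_{(k,p)}\}$.
\end{theorem}

For a flat spectrum, (b) says that the estimators for all $k\le r$ and all $p$ are the same matrix. Since $\widehat W$ has no closed form, we transfer Lemma \ref{lem:pert} from denoising to regression by the following comparison.

\begin{lemma}
\label{lem:compare}
Let $\nu=1$. For $u>0$ define
\[
f_u(\Delta)=\frac{\langle G,\Delta\rangle+g+u}{\sqrt{1+\|\Delta\|_\F^2}},\qquad\Phi_u(K)=\max_{W\in K}f_u(W-X)_+ .
\]
For all $n$ and all nonempty compact convex sets $K'\subseteq K$,
\[
\P\{v(K)<u<v(K')\}\le\E\big[\Phi_u(K)^2-\Phi_u(K')^2\big].
\]
\end{lemma}

The auxiliary problem is of the kind which appears in the Gaussian min-max theorem \cite{Go88,TOH14}. That theorem determines each of $v(K)$ and $v(K')$ up to its random fluctuations. Lemma \ref{lem:compare} bounds their difference with no additive error, and this allows us to differentiate with respect to the set.

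\section{Conclusion}

We determined when a convex orthogonally invariant regularizer can profit from the spectrum in recovery from Gaussian measurements. Below the rank ratio $\rho_c$ it saves nothing, with high probability. Above it, the $(r,\infty)$-support norm saves a constant fraction of the measurements for square matrices with flat spectrum. We also showed that the absence of a gain persists in noise, for all radii and $k\le r$ in denoising, and at the true radius in regression. We have not treated tuned radii in regression, $k>r$ in denoising, or singular values below the noise level. It also remains open whether the same critical ratio governs matrix completion, and what accounts for the gains at small rank reported in \cite{MPS16}.

\appendix
\section{Appendix}

Here we give the proofs which were deferred above.

\subsection{Proof of Lemma \ref{lem:pert}}

(a) Pairing $Y$ with $I_r\oplus P$, where $P$ is the partial isometry formed from the top $j$ singular vectors of $G_{22}$, gives $\|Y\|_{[r+j]}\ge\alpha+\tau(r+j)T_j$. Choose $j$ with $T_j=T$. For every real $\lambda$,
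\[
\sum_i(y_i-\lambda)_+\ge\sum_{i\le r+j}(y_i-\lambda)\ge\alpha+(r+j)(\tau T-\lambda).
\]
Taking $\lambda=\tau T$ gives the first claim. The singular values of $\Pi_\B Y$ are $(y_i-\lambda)_+$ for some $\lambda\ge0$, and their sum is at most $\alpha$. Hence $\lambda\ge\tau T$.

(b) The first inequality is a quadratic residual bound of the type proved in \cite{Ma98}. The matrix
$M=\left(\begin{smallmatrix}0&Y\\Y\trans&0\end{smallmatrix}\right)$
has largest eigenvalues $y_i$, with unit eigenvectors $(u_i,v_i)/\sqrt2$. Split $\R^{d+m}$ into the span of the vectors $(e_i,e_i)/\sqrt2$, $i\le r$, and its orthogonal complement. For $\tau=0$ the first space is the positive spectral subspace of $M$. In this splitting we therefore have
\[
M=\begin{pmatrix}M_1&E\\E\trans&M_2\end{pmatrix},\quad M_1=\Sigma+\tau S,\quad M_2\preceq\tau\|G\|_\op I,\quad\|E\|_\op\le\tau\|G\|_\op .
\]
Let $\gamma=x_r-2\tau\|G\|_\op$. By the inequality of arithmetic and geometric means,
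\[
M\preceq\big(M_1+\gamma^{-1}\|E\|_\op^2I\big)\oplus(M_2+\gamma I).
\]
As $\mu_1(M_2)+\gamma\le x_r-\tau\|G\|_\op\le\mu_r(M_1)$, the $r$ largest eigenvalues of the right hand side come from its first block. This bounds $y_i$.

Next, write the $i$-th eigenvector as $(w',w'')$. Then $(y_iI-M_2)w''=E\trans w'$ and $y_i\ge x_r-\tau\|G\|_\op$, so $\|w''\|_2\le\zeta\le1$. The number $u_i\trans Gv_i$ is the quadratic form of
$\left(\begin{smallmatrix}0&G\\G\trans&0\end{smallmatrix}\right)$
at this eigenvector. It is at most $\langle w',Sw'\rangle+(2\zeta+\zeta^2)\|G\|_\op$, which bounds $h_i$.
\qed

\subsection{Proof of Theorem \ref{thm:critical} and Proposition \ref{prop:sub}}

Write $\mu_i=\mu_i(S)$ and $s_i=\sigma_i(G_{22})$.

{\bf An exact formula.} The polar of $\cone(\B-X)$ is $\{tI_r\oplus Z:\|Z\|_\op\le t\}$. For a flat spectrum the polar of $\cone(\Orb-X)$ is $\{M:\tr\,M_{11}=\|M\|_{[r]}\}$. Equality in von Neumann's trace inequality requires a simultaneous ordered singular value decomposition \cite{Le95}, so this set is
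\[
\{Q\oplus Z:\ Q=Q\trans,\ Q\succeq tI_r,\ \|Z\|_\op\le t\text{ for some }t\ge0\}.
\]
We compute the distance from $G$ to each polar cone with $t$ fixed. The off-diagonal blocks and the antisymmetric part of $G_{11}$ contribute equally to both. By Lemma \ref{lem:crofton}, $\Gamma=\E D$, where
\begin{gather*}
D=\min_{t\ge0}f(t)-\min_{t\ge0}\,(f-e)(t),\\
f(t)=\sum_i(t-\mu_i)^2+\sum_i(s_i-t)_+^2,\qquad e(t)=\sum_i(\mu_i-t)_+^2 .
\end{gather*}
Note that $0\le D\le\|G\|_\F^2$, that $f-e$ is convex, and that
\[
-\tfrac12f'(t)=\tr\,G_{11}-rt+\sum_i(s_i-t)_+=\max_j\,(r+j)(T_j-t).
\]
Suppose $T>0$. Then $T$ minimizes $f$, and if $T'$ minimizes $f-e$ on $[0,\infty)$ we have $e(T)\le D\le e(T')$. For $t<T$, the derivative of $f-e$ at $t$ is at most $-2r(T-t)+2\sum_i(\mu_i-t)_+$. If this is negative then $T'\ge t$. Since $e$ is nonincreasing,
\begin{equation}
e(T)\le D\le e(t)\qquad\text{whenever}\qquad\sum_i(\mu_i-t)_+<r(T-t).
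\label{eq:sandwich}
\end{equation}

{\bf Location of $T$.} Let $\eta=1/20$ and fix a small $c_0>0$. We use eigenvalue rigidity for Wigner matrices \cite[Thm.~2.2]{EYY12} and for sample covariance matrices \cite[Thm.~2.10]{BEKYY14}, in the following form. For large $d$, with probability at least $1-d^{-10}$:
\begin{itemize}
\item the number of $\mu_i$ above any level differs by at most $d^\eta$ from the number predicted by the semicircle law on $[-\sqrt{2r},\sqrt{2r}]$, and $\mu_1\le\sqrt{2r}(1+d^{-2/3+\eta})$;
\item the number of $s_i/\sqrt{d-r}$ above any level $a\ge c_0$ differs by at most $d^\eta$ from the number predicted by $\varrho$.
\end{itemize}
By Gaussian concentration we may include $\|G\|_\op\le3\sqrt d$ and $|\tr\,G_{11}|\le d^{1/2+\eta}$ in this event. By the Cauchy--Schwarz inequality its complement contributes $o(1)$ to $\E D$ and $\E T$. On the event, integrating the counting function gives, for $c_0\le t/\sqrt{d-r}\le2$,
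\[
-\tfrac12f'(t)=-rt+(d-r)^{3/2}H\big(t/\sqrt{d-r}\big)+O(d^{1/2+\eta}).
\]
Let $\omega=r/(d-r)$, and let $a(\omega)\in(0,2)$ be the root of $\omega a=H(a)$, which decreases with $\omega$. The main term above has slope at most $-r$, so
\begin{equation}
T=t_0+O(d^{-1/2+\eta}),\qquad t_0=\sqrt{d-r}\;a(\omega).
\label{eq:t0}
\end{equation}
Each $T_j$ is $1$-Lipschitz in $G$, so $t_*\le\E T\le t_*+\sqrt{2\log d}$. Hence $t_*=t_0+o(\sqrt d)$.

Write $t_0=\sqrt{2r}(1-\xi)$, that is $\xi=1-a(\omega)/\sqrt{2\omega}$. This is strictly increasing in $\omega$. It vanishes at $\omega_c=a_c^2/2$, which corresponds to $r/d=\rho_c$.

{\bf Part (a) and Proposition \ref{prop:sub}.} If $\rho<\rho_c$ then $t_*-\sqrt{2r}\ge c\sqrt d$ for large $d$, and (a) follows from Theorem \ref{thm:main}.

The norms $\|\cdot\|_{[j]}$ do not increase on passing to a submatrix, so $t_*$ is nonincreasing in $r$ and nondecreasing in $m$. Comparison with $m=d$ and $r=\lfloor\rho d\rfloor$ gives the second claim of the proposition, and also \eqref{eq:sub} for $m\le100d$. For $m>100d$ and $r\le d/4$, the choice $j=d-r$ in \eqref{eq:T} gives
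\[
t_*-\sqrt{2r}\ge\tfrac34\big(\sqrt{m-r}-\sqrt{d-r}\big)-\sqrt d\ge\tfrac12\sqrt m .
\]

{\bf Part (c).} By the semicircle and quarter circle laws, $f(t\sqrt d)/d^2$ and $e(t\sqrt d)/d^2$ converge in probability, locally uniformly in $t\ge0$, to
\begin{align*}
\bar f(t)&=\rho t^2+\frac{\rho^2}2+(1-\rho)\int_0^2\big(s\sqrt{1-\rho}-t\big)_+^2\varrho(s)\,ds,\\
\bar e(t)&=\frac\rho2\int_0^2\big(s\sqrt{\rho/2}-t\big)_+^2\varrho(s)\,ds .
\end{align*}
Both minima in $D$ are attained in $[0,\|G\|_\op]$, and $D/d^2$ is uniformly integrable. Thus $\Gamma/d^2\to\min\bar f-\min(\bar f-\bar e)$. The limit is at least $\bar e(\lim t_0/\sqrt d)$, which is positive because $\lim t_0/\sqrt d<\sqrt{2\rho}$. By \cite[Thm.~I]{ALMT14}, each of $N_\tr$ and $N_{(r,\infty)}$ is within $O(d)$ of its mean in probability. This proves (c).

{\bf Part (b).} Implicit differentiation gives $a'(\omega)=-a/(\omega-H'(a))$. Hence $\xi=(\kappa_1+o(1))(r/d-\rho_c)$, where
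\[
\kappa_1=\frac1{(1-\rho_c)^2}\Big(\frac1{\omega_c-H'(a_c)}+\frac1{2\omega_c}\Big)\approx4.84 .
\]
Let $t=\sqrt{2r}(1-w)$ with $\frac12d^{-3/5}\le w=o(1)$. On the rigidity event, integration of the counting function gives
\begin{align*}
e(t)&=2r^2\int_{1-w}^1(y-1+w)^2\,\frac2\pi\sqrt{1-y^2}\,dy+O(d^\eta rw^2)\\
&=(\kappa_0+o(1))r^2w^{7/2},\qquad\kappa_0=\frac{64\sqrt2}{105\pi},
\end{align*}
and in the same way $\sum_i(\mu_i-t)_+=O(r^{3/2}w^{5/2})$.

Suppose that $\xi\ge d^{-3/5}$. By \eqref{eq:t0}, $T$ corresponds to $w=(1+o(1))\xi$. For fixed $\gamma>0$ take $w=(1+\gamma)\xi$. Then $r(T-t)$ is of order $r^{3/2}\xi$, so \eqref{eq:sandwich} applies. Since $\gamma$ is arbitrary, $D=(\kappa_0+o(1))r^2\xi^{7/2}$, uniformly on the event.

Suppose instead that $\xi<d^{-3/5}$. Then \eqref{eq:sandwich} applies with $w=2d^{-3/5}$, and both $D$ and $r^2\xi_+^{7/2}$ are $O(d^{-1/10})$. The two cases prove (b) with
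\begin{equation}
\kappa=\kappa_0\,\rho_c^2\,\kappa_1^{7/2}.
\label{eq:kappa}
\end{equation}
\qed

\subsection{Proof of Proposition \ref{prop:p}}

Let $1<p<\infty$ and $k\le r$. We first find the subdifferential of the vector norm at $x=\sigma(X)$. For $i\le r$ set $\pi_i=\min(1,x_i/\theta)$ and $z_i=\max(x_i,\theta)$. Then $x_i=\pi_iz_i$, $\sum_i\pi_i=k$ and $z_r=\theta$. For $u\in\R^d$,
\[
\langle u,x\rangle\le\Big(\sum_{i\le r}\pi_iz_i^p\Big)^{1/p}\Big(\sum_{i\le r}\pi_i|u_i|^q\Big)^{1/q}\le\Big(\sum_{i\le r}\pi_iz_i^p\Big)^{1/p}\|u\|_{(k,p),*}.
\]
The first inequality is tight exactly when $u_i=t(z_i/\theta)^{p-1}$ for $i\le r$ and some $t\ge0$. Given this, the second is tight exactly when $|u_j|\le t$ for all $j>r$. Indeed, in that case all entries of modulus above $t$ have weight one and the remaining weight sits on entries equal to $t$. Otherwise, moving weight from $r$ to some $j>r$ increases the weighted sum.

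These vectors $u$ form the cone generated by the subdifferential. By the formula for subdifferentials of orthogonally invariant norms \cite{Le95}, the polar of the descent cone at $X$ is
\[
\{tQ\oplus Z:\|Z\|_\op\le t\},\qquad Q=\diag\big((z_i/\theta)^{p-1}\big)_{i\le r}.
\]
This also holds for $p=1$, and $\|Q\|_\F^2=\Lambda$. The part of $G$ orthogonal to $Q\oplus0$ and to the lower block has dimension $r(d+m-r)-1$. The variable $\langle G_{11},Q\rangle/\sqrt\Lambda$ is standard normal and independent of $G_{22}$. Substituting $w=t\sqrt\Lambda$ in the distance to the polar cone, and using Lemma \ref{lem:crofton}, gives the formula.

The minimum in the formula is nondecreasing in $\Lambda\ge1$. It is strictly increasing on the event $0<g<\sigma_1(G_{22})$, because the minimizer then satisfies $0<w<\sqrt\Lambda\,\sigma_1(G_{22})$. Moreover $\theta\ge x_1$ if and only if $k\le\alpha/x_1$. In that case $\Lambda=r$ for all $p$, and otherwise $\Lambda$ is strictly increasing in $p$.

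If $k>r$, equality in $\langle u,x\rangle\le\|x\|_p\|u\|_{(k,p),*}$ holds exactly when $u$ is a nonnegative multiple of $(x_1^{p-1},\dots,x_r^{p-1},0,\dots,0)$. The polar cone is then a ray, so $\E N_{(k,p)}=dm$. Since $N_{(k,p)}\le dm$ almost surely, the last claim follows.
\qed

\subsection{Proof of Theorem \ref{thm:denoise}}

Since $t_*\le2\sqrt m$, we have $\epsilon\le2$. Define the event
\[
\Ev=\big\{\|G\|_\op\le3\sqrt m,\quad T\ge\mu_1(S)_++\epsilon\sqrt m/2\big\}.
\]
As in the proof of Theorem \ref{thm:main}, $T_{j_*}-\mu_1(S)$ and $T_{j_*}$ are $1$-Lipschitz, and their means are at least $\epsilon\sqrt m$. Hence $\P(\Ev^c)\le3e^{-\epsilon^2m/8}$. On $\Ev$, for every $\tau$ with $x_r\ge(120/\epsilon)\tau\sqrt m$, we have $\zeta\le\epsilon/36$ in Lemma \ref{lem:pert}. With Weyl's inequality this gives, for $i\le r$,
\begin{equation}
h_i\le\tau T\le y_r,\qquad\sigma_i(\Pi_\B Y)\le x_i-\epsilon\tau\sqrt m/4 .
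\label{eq:good}
\end{equation}

We work on $\Ev$ and fix $k\le r$, $p$ and $\beta$. By orthogonal invariance, $\widehat W_{k,p,\beta}=\sum_i(y_i-w_i)u_iv_i\trans$, where $w$ is the proximal point at $y$ of the vector norm $\beta\|\cdot\|_{(k,p),*}$. This norm is invariant under permutations and sign changes, so $w$ is nonincreasing and $0\le w_i\le y_i$. Since $u_i\trans Xv_i=y_i-h_i$,
\begin{equation}
\Big\|\sum_i(y_i-w_i)u_iv_i\trans-X\Big\|_\F^2=c_Y+\sum_i(w_i-h_i)^2,
\label{eq:loss}
\end{equation}
where $c_Y$ does not depend on $w$.

Let $\lambda=w_r$. If $i>r$ and $w_i<\lambda$, then $w_i<w_k$, so near $w$ the dual norm does not depend on the $i$-th coordinate. As $y-w$ is a subgradient at $w$, it follows that $w_i=y_i$. Thus $w_i=\min(\lambda,y_i)$ for $i>r$, while $w_i\ge\lambda$ for $i\le r$. The sum in \eqref{eq:loss} is therefore at least $L(\lambda)$, where
\[
L(t)=\sum_{i\le r}(t-h_i)_+^2+\sum_{i>r}\big(\min(t,y_i)-h_i\big)^2 .
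\]

We claim that the continuous function $L$ is nonincreasing on $[0,\tau T]$. Let $t$ in this interval differ from all $y_i$, and let $\ell\ge r$ be the number of $y_i$ above $t$. We have $\sum_{i\le\ell}(y_i-h_i)=\sum_{i\le\ell}u_i\trans Xv_i\le\alpha$. By \eqref{eq:good} and Lemma \ref{lem:pert}(a),
\begin{align*}
\tfrac12L'(t)&\le\sum_{i\le r}(\tau T-h_i)+\sum_{r<i\le\ell}(t-h_i)\\
&\le\alpha-\sum_{i\le r}(y_i-\tau T)-\sum_{r<i\le\ell}(y_i-t)\le\alpha-\sum_i(y_i-\tau T)_+\le0 .
\end{align*}
Hence $L(\lambda)\ge L(\lambda')$, where $\lambda'=\max(\lambda,\tau T)\in[\tau T,y_r]$. By \eqref{eq:good}, $L(\lambda')=\sum_i(\min(\lambda',y_i)-h_i)^2$. So $c_Y+L(\lambda')$ is the squared error of soft thresholding at $\lambda'$, which is the projection of $Y$ on a trace norm ball.
\qed

\subsection{Proof of Lemma \ref{lem:compare}}

We represent the ball of admissible residuals as the Gaussian image of a ball of high dimension $L$. Consider the convex cone
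\[
C_L(K)=\cone\big\{(W-X,1,\xi):W\in K,\ \xi\in\R^L,\ \|\xi\|_2\le u/\sqrt L\big\},
\]
which is not a subspace. Let $Z$ be an independent $n\times L$ standard Gaussian matrix. The kernel of the standard Gaussian matrix $[A_n,-z,Z]$ meets $C_L(K)\setminus\{0\}$ if and only if $A_n(W-X)-z=-Z\xi$ for some admissible $W$ and $\xi$. By Lemma \ref{lem:crofton}, this happens for $K$ but not for $K'$ with probability at most $\delta(C_L(K))-\delta(C_L(K'))$. As $L\to\infty$, $ZZ\trans/L\to I_n$ in probability, so the lower limit of this probability is at least $\P\{v(K)<u<v(K')\}$.

It remains to show that $\delta(C_L(K))\to\E\Phi_u(K)^2$, and likewise for $K'$. Let $\gamma\in\R^L$ be an independent standard Gaussian vector and $u_L=u\|\gamma\|_2/\sqrt L$. The projection of $(G,g,\gamma)$ on $C_L(K)$ has norm
\[
\max_{W,\xi}\frac{(\langle G,W-X\rangle+g+\langle\gamma,\xi\rangle)_+}{\sqrt{1+\|W-X\|_\F^2+\|\xi\|_2^2}},
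\]
which lies between $(1+u^2/L)^{-1/2}\Phi_{u_L}(K)$ and $\Phi_{u_L}(K)$. The claim follows since $\Phi_u(K)$ is $1$-Lipschitz in $u$ and $u_L\to u$ in mean square.
\qed

\subsection{Proof of Theorem \ref{thm:regress}}

By scaling we take $\nu=1$. The constants $C,c$ depend only on $\epsilon$ and may change from line to line. We may assume that $m$ is large. By Proposition \ref{prop:p}, $n\ge\E N_\tr\ge m$.

{\bf Step 1: the size of the residual.} Gordon's inequality \cite{Go88} states that, with probability at least $1-e^{-t^2/2}$, a standard Gaussian matrix with $n$ rows maps every unit vector of a convex cone $C_0$ to a vector of length at least $\sqrt{n-1}-\sqrt{\delta(C_0)}-t$. We apply it to $[A_n,-z]$ and $C_0=\cone(\B-X)\times\R_+$, for which $\delta(C_0)=\E N_\tr$. Also $v(\B)\le\|z\|_2$, and $n\le(1-\epsilon)dm$. It follows that, with $u_0=c_0\sqrt n$ for a small $c_0=c_0(\epsilon)$ and $u_1=2\sqrt n$, the event
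\[
\mathcal A=\{u_0<v(\B)<u_1,\quad\sigma_n(A_n)\ge1\}
\]
has probability at least $1-Ce^{-cm}$.

{\bf Step 2: the auxiliary problem.} Let $\eta=\epsilon/(28\sqrt m)$ and, for small $s>0$, define the convex function and convex set
\[
\psi(W)=\max_{1\le\ell\le r}\big(\|W\|_{[\ell]}-\|X\|_{[\ell]}+\eta\big)_+,\qquad\B_s=\{W:\|W\|_\tr+s\psi(W)\le\alpha\}.
\]
Let $\Ev'=\Ev\cap\{|g|\le u_0/2\}$, which has probability at least $1-Ce^{-cm}$. We claim that on $\Ev'$,
\begin{equation}
\Phi_u(\B_s)=\Phi_u(\B)\qquad\text{for all }u\in[u_0,u_1].
\label{eq:same}
\end{equation}
Let $\Delta$ maximize $f_u$ on $\B-X$, so that $f_u(\Delta)\ge f_u(0)>0$. Set $\tau=\sqrt{1+\|\Delta\|_\F^2}/f_u(\Delta)$. The gradient of $f_u$ at $\Delta$ is a positive multiple of $\tau G-\Delta$, so the optimality condition reads
\[
X+\Delta=\Pi_\B(X+\tau G).
\]
As $X\in\B$, this implies $\tau\langle G,\Delta\rangle\ge\|\Delta\|_\F^2$. By the definition of $\tau$ we also have $\tau(\langle G,\Delta\rangle+g+u)=1+\|\Delta\|_\F^2$. Hence $\tau(g+u)\le1$ and $\tau\le2/u_0$. In the other direction, $1/\tau\le f_u(\Delta)\le\|G\|_\F+2u_1\le7m$. The upper bound on $\tau$ and the assumption on $x_r$ allow us to apply \eqref{eq:good}. The lower bound then gives $\sigma_i(X+\Delta)\le x_i-\eta$ for $i\le r$. Thus $\psi(X+\Delta)=0$, which proves \eqref{eq:same}.

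Outside $\Ev'$ we need a bound which is linear in $s$. Let $W=X+\Delta\in\B$ and $a=\sqrt{1+\|\Delta\|_\F^2}$. Then $\psi(W)\le\eta+\sqrt r\|\Delta\|_\F\le a\sqrt m$. Take $s$ so small that $s\sqrt m\le\frac12$ and $s\psi\le\alpha$ on $\B$. The matrix $W_s=(1-s\psi(W)/\alpha)W$ satisfies $\psi(W_s)\le\psi(W)$, and so
\begin{equation}
W_s\in\B_s,\qquad\|W_s-W\|_\F\le sa\sqrt m\le a/2 .
\label{eq:shrink}
\end{equation}
With $Q=\|G\|_\F+|g|+u_1$ we have $|f_u|\le Q$ everywhere, and $\|\nabla f_u\|_\F\le4Q/a$ on the segment from $W-X$ to $W_s-X$. Therefore $\Phi_u(\B)^2-\Phi_u(\B_s)^2\le8s\sqrt m\,Q^2$. Since $\E Q^4\le Cm^4$, Lemma \ref{lem:compare}, equation \eqref{eq:same} and the Cauchy--Schwarz inequality yield
\[
\P\{v(\B)<u<v(\B_s)\}\le s\,Ce^{-cm}\qquad\text{for all }u\in[u_0,u_1].
\]
We integrate over $u$, divide by $s$ and let $s\downarrow0$ along a sequence. By \eqref{eq:shrink}, $v(\B_s)\to v(\B)$. Fatou's lemma gives
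\begin{equation}
\E\Big[\mathbf 1_{\mathcal A}\liminf_{s\downarrow0}\frac{v(\B_s)-v(\B)}s\Big]\le Ce^{-cm}.
\label{eq:fatou}
\end{equation}

{\bf Step 3: from values to solutions.} A theorem of Zalgaller \cite[Sec.~2.3]{Sc14} states that, for a given convex body and almost every orthogonal projection of a given rank, each relative boundary point of the image has a single preimage in the body. On $\mathcal A$ the residual is nonzero, so the fitted vector, which is unique, lies on the boundary of $A_n\B$. Hence $\widehat W$ is almost surely unique on $\mathcal A$.

Let $F$ be the objective in \eqref{eq:ls}. By Slater's condition there is $\lambda\ge0$ such that
\[
F(W)+\lambda(\|W\|_\tr-\alpha)\ge v(\B)\qquad\text{for all }W,
\]
with equality at $\widehat W$. The gradient $\nabla F(\widehat W)$ is the image of a unit vector under the adjoint of $A_n$, so on $\mathcal A$ we have $\lambda\ge\|\nabla F(\widehat W)\|_\op\ge1/\sqrt d$.

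If $\widehat W_s$ minimizes $F$ on $\B_s$, then $v(\B_s)-v(\B)\ge\lambda s\psi(\widehat W_s)$. By compactness and uniqueness, $\widehat W_s\to\widehat W$. Hence \eqref{eq:fatou} gives $\E[\mathbf 1_{\mathcal A}\psi(\widehat W)]\le\sqrt d\,Ce^{-cm}$. By \eqref{eq:orb}, $\widehat W\notin\Orb$ implies $\psi(\widehat W)>\eta$. Markov's inequality now shows that $\widehat W\in\Orb$ with probability at least $1-Ce^{-cm}$.

{\bf Step 4: consequences.} Claim (a) holds because $R\le R(X)$ on $\Orb$. For (b), H\"older's inequality applied to the atoms gives
\[
k^{-1/q}\|W\|_\tr\le\|W\|_{(k,p)}\le k^{1/p}\|W\|_{(k,\infty)} .
\]
If $k\le\alpha/x_1$, then by \eqref{eq:kinf} both bounds equal $k^{-1/q}\alpha$ at $W=X$. The ball $K$ in (b) therefore satisfies $\Orb\subseteq K\subseteq\B$, and $\widehat W$ is the unique minimizer on $K$.
\qed

\end{document}
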